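# On Martin-Löf Convergence of Normalised Universal Mixtures: Every Choice Can Be Strictly Improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the choice of universal mixture affects the convergence of Solomonoff's normalised predictor on individual binary sequences. For every universal mixture we construct a strictly better one. Whenever the old normalised predictor converges to a computable measure on a sequence, so does the new one. The new one also converges to the Lebesgue measure on uncountably many Martin-Löf random sequences where the old one fails. On these sequences the old predictor can be made to err $n/h(n)$ times by time $n$, for any given computable, non-decreasing and unbounded $h$. This frequency is optimal: on sequences random for the Lebesgue measure, whether the errors have density zero depends neither on the mixture nor on normalisation.

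*Keywords:* Solomonoff induction; Martin-Löf randomness; normalisation; choice of universal machine.

## 1. Introduction

A sequence predictor assigns probabilities to the next bit of a sequence given the bits seen so far. Solomonoff's predictor does this by conditioning a mixture $M$ over all lower semicomputable semimeasures. The two conditional probabilities sum to less than one, so Solomonoff rescaled them, obtaining a predictor $M_{\rm norm}$. Both $M$ and $M_{\rm norm}$ converge almost surely to any computable measure that generates the data [13]. The definition requires a choice of prior weights, or equivalently of a universal machine [15], and the almost sure guarantee holds for every choice.

It is natural to ask whether individual random sequences can tell the choices apart. Hutter and Muchnik [3] exhibited a universal mixture that fails to converge on a Martin-Löf random sequence. Lattimore and Hutter [4] proved that every universal mixture has such a sequence, with errors of positive upper density, and that the failure survives normalisation. They pointed out that a mixture with better convergence would have given a reason to prefer one prior to another. In the positive direction, every universal mixture converges on all 2-random sequences [10]. Predictors that converge on all Martin-Löf random sequences are known [3, 9], but they are not universal mixtures.

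These results leave open whether all normalised mixtures succeed on the *same* random sequences and, if not, whether one of them is best. We answer both questions negatively. For every universal mixture $M$ we construct a universal mixture $M'$ such that:

- for every computable measure $\mu$, the predictor $M'_{\rm norm}$ converges to $\mu$ on every sequence on which $M_{\rm norm}$ does;
- on uncountably many Martin-Löf random sequences of fair coin tosses, $M'_{\rm norm}$ converges to $\frac12$ and $M_{\rm norm}$ does not.

So if universal machines are compared by where their normalised predictors converge, every machine is strictly dominated by another. Up to rescaling, the improvement raises the prior weight of a single semimeasure. No unnormalised universal mixture converges on the new sequences, so normalisation can also repair a failure of Martin-Löf convergence.

We determine how large this effect can be. The errors that are removed may occur with a frequency tending to zero as slowly as any computable function. Errors of positive upper density on a random sequence of fair coin tosses, as in [4], cannot be removed.

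The closest earlier separation of $M$ from $M_{\rm norm}$ is due to Lattimore, Hutter and Gavane [5], who showed that $M_{\rm norm}$ learns computable patterns in selected bits while $M$ need not (see [1] for rates). Their positive result holds for every machine and concerns sequences that are not random for the fair coin. Dependence on the machine is known for universal agents, whose actions influence their data [6]. Here it arises in passive prediction.

Section 2 fixes notation and Section 3 recalls two earlier theorems. The main construction is in Section 4. We then show that it loses nothing for any computable measure (Section 5) and identify behaviour that is independent of the mixture (Section 6). Section 7 concludes.

## 2. Notation

For background see [7, 12]. A table of notation is given in Appendix A.

**General.** We write $\mathbb N=\{1,2,\dots\}$. Logarithms have base 2, and $[\![E]\!]$ is 1 if $E$ holds and 0 otherwise. We abbreviate "recursively enumerable" to r.e.

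**Strings.** Let $\mathcal B=\{0,1\}$ and $\bar b=1-b$. Finite and infinite strings form the sets $\mathcal B^*$ and $\mathcal B^\infty$. The empty string is $\epsilon$ and the length of $x$ is $\ell(x)$. We write $x_{1:n}=x_1\cdots x_n$ and $x_{<n}=x_{1:n-1}$, and $x\sqsubseteq y$ means that $x$ is a prefix of $y$. Two strings are *comparable* if one is a prefix of the other.

**Mixtures.** A semimeasure is a function $\nu:\mathcal B^*\to[0,1]$ with $\nu(x)\ge\nu(x0)+\nu(x1)$. It is a measure if equality always holds and $\nu(\epsilon)=1$. Put $\nu(b|x)=\nu(xb)/\nu(x)$. The Lebesgue measure is $\lambda(x)=2^{-\ell(x)}$. A *universal mixture* and its *normalisation* are given by
$$M(x):=\sum_{i\in\mathbb N}w_i\nu_i(x),\qquad M_{\rm norm}(b|x):=\frac{M(xb)}{M(x0)+M(x1)}.$$
Here $\nu_1,\nu_2,\dots$ is an effective enumeration of all lower semicomputable semimeasures, and the weights $w_i>0$ are uniformly lower semicomputable with sum at most 1. On non-empty strings, the universal mixtures are exactly the Solomonoff priors of universal monotone machines [15].

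**Supermartingales.** A function $g:\mathcal B^*\to[0,\infty)$ is a supermartingale if its *defect*
$$\nabla g(x):=g(x)-\tfrac12\big(g(x0)+g(x1)\big)$$
is non-negative everywhere. It is a martingale if the defect vanishes. A lower semicomputable supermartingale $g$ is the limit of a non-decreasing computable sequence of rational-valued supermartingales $g_t$.

Throughout, $f:=M/\lambda$ is the supermartingale of the mixture $M$. Note that $f(\epsilon)\le1$. The definitions give
$$f(xb)=f(x)-\nabla f(x)+\tfrac12\big(f(xb)-f(x\bar b)\big),\tag{1}$$
$$M_{\rm norm}(b|x)-\frac12=\frac{f(xb)-f(x\bar b)}{2\,(f(x0)+f(x1))},\tag{2}$$
$$M(0|x)+M(1|x)=1-\frac{\nabla f(x)}{f(x)}.\tag{3}$$

**Martin-Löf randomness.** A sequence is $\lambda$-random if it lies in no intersection $\bigcap_iV_i$ of uniformly r.e. open sets with $\lambda(V_i)\le2^{-i}$. Equivalently, $f$ is bounded on its prefixes [7, 8].

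**Convergence.** Let $P$ be a universal mixture or its normalisation, and let $\mu$ be a computable measure. We say that $P$ *converges to $\mu$ on $\omega$* if $\mu(\omega_{1:n})>0$ for all $n$ and
$$P(b|\omega_{<n})-\mu(b|\omega_{<n})\to0\qquad\text{for both }b\in\mathcal B.$$
For a normalised predictor it makes no difference if this is required only for $b=\omega_n$.

Time $n$ is an *$\varepsilon$-error* of $P$ on $\omega$ if $|P(b|\omega_{<n})-\frac12|\ge\varepsilon$ for some $b$. We say that $P$ *converges in density* on $\omega$ if for each $\varepsilon>0$ the $\varepsilon$-errors have natural density zero. Equivalently,
$$\frac1n\sum_{t=1}^n\sum_{b\in\mathcal B}\big(P(b|\omega_{<t})-\tfrac12\big)^2\to0.$$

**Lemma 1.** *Let $M$ be a universal mixture and $g$ a lower semicomputable supermartingale.*

(i) *There is a $w>0$ with $f\ge wg$ and $\nabla f\ge w\nabla g$. In particular $\inf_x f(x)>0$, and $g$ is bounded along each $\lambda$-random sequence.*

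(ii) *There is a universal mixture $M[g]$ such that $M[g]/\lambda$ is a constant multiple of $f+g$.*

*Proof.* Choose $a\in\mathbb N$ with $a\ge g(\epsilon)$. Then $g\lambda/a=\nu_j$ for some $j$. With $w=w_j/a$, the function $f-wg=\sum_{i\ne j}w_i\nu_i/\lambda$ is a supermartingale. This proves (i), where the lower bound on $f$ comes from taking $g=1$. For (ii) use the weights $(w_i+a[\![i=j]\!])/(1+a)$. □

## 3. Earlier Convergence Results

The following two theorems hold regardless of the choice of mixture.

**Theorem 2** (Solomonoff [13]). *Let $M$ be a universal mixture and $\mu$ a computable measure. Then $M$ and $M_{\rm norm}$ converge to $\mu$ on $\mu$-almost every sequence.*

**Theorem 3** (Lattimore and Hutter [4, Theorem 13]). *For every universal mixture $M$ there is a $\lambda$-random sequence on which $M_{\rm norm}$ does not converge in density.*

Thus each normalised mixture fails on a non-empty null set of $\lambda$-random sequences. We show next that this set can always be made smaller.

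## 4. Improving a Normalised Mixture

**Theorem 4.** *Let $M$ be a universal mixture and let $h:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. There exist a universal mixture $M'$, an uncountable set $\mathcal P$ of $\lambda$-random sequences and an $\varepsilon>0$ with the following properties.*

(i) *For every $\omega\in\mathcal B^\infty$, either $M'_{\rm norm}(\cdot|\omega_{<n})=M_{\rm norm}(\cdot|\omega_{<n})$ for all large $n$, or $\omega$ is $\lambda$-random and $M'_{\rm norm}$ converges to $\lambda$ on $\omega$.*

(ii) *$M'_{\rm norm}$ converges to $\lambda$ on every $\alpha\in\mathcal P$.*

(iii) *For every $\alpha\in\mathcal P$ and all large $n$, the predictor $M_{\rm norm}$ makes at least $n/h(n)$ $\varepsilon$-errors on $\alpha$ by time $n$.*

(iv) *No unnormalised universal mixture converges to $\lambda$ on any $\alpha\in\mathcal P$.*

By Eq. 2, we must add to $f$ a supermartingale that cancels the differences $f(x0)-f(x1)$ along $\alpha$. The difficulty is that these differences are not computable, and mass added in response to an early approximation can never be withdrawn.

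We first show that cancellation is possible along paths that never move to a child much heavier than its sibling. We then construct $\alpha$ from blocks. At the beginning of certain blocks we force $M_{\rm norm}$ to err, which may require moves to heavier children. An auxiliary supermartingale compensates for these moves out of a fixed reserve, and it regains the reserve through small bets in the rest of the block.

**Balancing.** Let $f,g$ be lower semicomputable supermartingales and let $\delta_1,\delta_2,\dots$ be a computable sequence of positive rationals. Call $\omega$ *admissible* if for all $n\in\mathbb N$
$$f(\omega_{1:n})\le1\quad\text{and}\quad(f+g)(\omega_{<n}\omega_n)<(f+g)(\omega_{<n}\bar\omega_n)+\delta_n.\tag{4}$$
The next lemma turns this one-sided condition into a two-sided one.

**Lemma 5.** *There exist a lower semicomputable supermartingale $q$ and a set $\mathcal A\subseteq\mathcal B^\infty$ containing all admissible sequences such that:*

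(i) *If $\omega\in\mathcal A$, then for all $n$ we have $f(\omega_{1:n})\le1$ and*
$$\big|(f+q)(\omega_{<n}0)-(f+q)(\omega_{<n}1)\big|\le2\delta_n.$$

(ii) *If $\omega\notin\mathcal A$, then $q(\omega_{<n}0)=q(\omega_{<n}1)=0$ for all large $n$.*

*Proof.* For $u,v\ge0$ let $\varphi_n(u,v)$ be the median of $v-\delta_n$, $u$ and $v+\delta_n$. This function is continuous and non-decreasing in both arguments. It lies between $u$ and $v$, so it is non-negative. We can write $\varphi_n(u,v)=v+\kappa_n(u-v)$, where $\kappa_n$ is the odd function that clips its argument to $[-\delta_n,\delta_n]$. Therefore
$$\varphi_n(u,v)+\varphi_n(v,u)=u+v,\tag{5}$$
$$u\le v+\delta_n\implies\varphi_n(u,v)\ge u,\tag{6}$$
$$\big|\big(u+\varphi_n(u,v)\big)-\big(v+\varphi_n(v,u)\big)\big|\le2\delta_n.\tag{7}$$

Put $F=f+g$ and $F_t=f_t+g_t$. Let $T_t$ be the set of strings $x$ of length at most $t$ such that, for all $1\le n\le\ell(x)$,
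$$f_t(x_{1:n})\le1\quad\text{and}\quad F_t(x_{<n}x_n)\le F_t(x_{<n}\bar x_n)+\delta_n.$$
These sets are closed under prefixes and uniformly decidable. Define
$$s_t(xb):=g_t(xb)+\varphi_{\ell(x)+1}\big(F_t(xb),F_t(x\bar b)\big),$$
which is non-decreasing in $t$, and let
$$q(\epsilon):=g(\epsilon)+F(\epsilon),\qquad q(xb):=\sup\{s_t(xb):t\in\mathbb N,\ x\in T_t\},$$
with $\sup\emptyset=0$. Then $q$ is finite and lower semicomputable.

To see that $q$ is a supermartingale, suppose $x\in T_t$. Then
$$q(x)\overset{(a)}\ge g_t(x)+F_t(x)\overset{(b)}\ge\frac12\sum_{b\in\mathcal B}\big(g_t(xb)+F_t(xb)\big)\overset{(c)}=\frac12\big(s_t(x0)+s_t(x1)\big).$$
Step (a) is immediate for $x=\epsilon$. For other $x$, the parent of $x$ is in $T_t$, so $q(x)\ge s_t(x)$ and Eq. 6 applies. Step (b) holds because $g_t$ and $F_t$ are supermartingales, and (c) is Eq. 5.

The suprema defining $q(x0)$ and $q(x1)$ range over the same set of $t$, and both expressions are non-decreasing in $t$. The supremum of their sum is therefore the sum of their suprema, and $q(x)\ge\frac12(q(x0)+q(x1))$. If $x$ is in no $T_t$, this inequality is trivial.

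Let $\mathcal A$ consist of the sequences each of whose prefixes is in $T_t$ for infinitely many $t$. Since $f_t\le f$ and the second inequality in Eq. 4 is strict, each prefix of an admissible sequence is in $T_t$ for all large $t$. So $\mathcal A$ contains the admissible sequences.

If $\omega\in\mathcal A$ and $x=\omega_{<n}$, passing to the limit gives $f(\omega_{1:n})\le1$ and
$$(f+q)(xb)=F(xb)+\varphi_n\big(F(xb),F(x\bar b)\big).$$
Part (i) follows from Eq. 7.

If $\omega\notin\mathcal A$, there are a prefix $x$ of $\omega$ and a $t_0$ such that $x\notin T_t$ for all $t>t_0$. An extension of $x$ of length greater than $t_0$ then lies in no $T_t$ at all. This proves (ii). □

**Steering.** For $k\in\mathbb N$ let $Z_k(v)$ be the final position of a walk driven by the string $v$. The walk starts at 0, moves up one step on each 0 and down one step on each 1, and stops moving when it reaches $\pm k$. Thus $1+Z_k/k$ is a martingale with values in $[0,2]$. We can steer it to 2 without ever choosing a child that is much heavier under $f$.

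**Lemma 6.** *If $f(x)\le1$ and $k\in\mathbb N$, then there is a string $v$ of length $9k^2$ with $Z_k(v)=k$ and*
$$f(xv_{<i}v_i)<f(xv_{<i}\bar v_i)+8/k\qquad(1\le i\le9k^2).$$

*Proof.* We extend $x$ one bit at a time. Let $y$ be the current extension and $Z$ the current position of the walk. While $|Z|<k$, put $\tau=(3k+Z)/k^2$. Append 0 if $f(y0)-f(y1)<2\tau$, and append 1 otherwise. Once the walk has stopped, append a bit minimising $f$. Since $0<2\tau<8/k$, every step satisfies the displayed inequality.

Define $\Phi(Z)=(3k+Z)^2/(2k^2)$, so that
$$\Phi(Z\pm1)-\Phi(Z)=\pm\tau+\frac1{2k^2}.$$
By Eq. 1, a move up increases $f$ by at most $\tau$ and a move down decreases it by at least $\tau$. Each move therefore decreases $f-\Phi$ by at least $1/(2k^2)$. Initially $f-\Phi\le1-\frac92$, and $f$ is non-negative. Hence after $i$ moves
$$\Phi(Z)\ge\frac72+\frac i{2k^2}.$$
As $\Phi(-k)=2$, the walk never reaches $-k$. As $\Phi(Z)<8$ for $|Z|<k$, it reaches $k$ within $9k^2$ moves. □

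**Blocks.** We now fix $M$ and $h$ as in Theorem 4. Replacing $h(n)$ by $\min\{h(n),\lceil\sqrt n\rceil\}$ only strengthens the theorem, so assume that $n/h(n)\to\infty$. Let $k_j$ be the largest $k\in\mathbb N$ with $2^{k^3}\le2h(j)$. The sequence $k_j$ is computable, non-decreasing and unbounded.

Given $N\in\mathbb N$, divide time into consecutive blocks. Block $j$ consists of a *head* of $N+1$ bits followed by a *tail* of $9k_j^2$ bits. Put
$$L_j:=N+1+9k_j^2,\qquad n_j:=L_1+\dots+L_j,\qquad n_0:=0.$$
A string $\sigma$ of length $n_{j-1}$ is a *start* of block $j$. It is *dirty* if $f(\sigma y)>1$ for some $y$ with $\ell(y)\le L_j$, and *clean* otherwise. The set of dirty starts is r.e., uniformly in $N$.

To choose $N$, define $p_N(x)=1$ if $x$ is comparable with $\sigma0^N$ for every clean start $\sigma\sqsubseteq x$, and $p_N(x)=0$ otherwise. This is the indicator of an r.e. set that is closed under prefixes, so it is a lower semicomputable supermartingale, uniformly in $N$. The use of such a set to force a defect in a mixture comes from [4, Theorem 4].

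Apply Lemma 1(i) to $\sum_{i\in\mathbb N}2^{-i}p_{4^i}$. This gives a $w>0$ such that $\nabla f\ge w2^{-i}\nabla p_{4^i}$ for all $i$. Choose $i$ with $w2^i\ge4$, and from now on fix $N=4^i$. Then
$$\nabla f\ge\frac4N\nabla p_N.\tag{8}$$

As in Kučera–Gács coding (see [12]), we build our sequences block by block inside an effectively closed set of random sequences.

**Definition 7.** Let $\mathcal P$ be the set of sequences obtained from $\epsilon$ by repeatedly extending the current start $\sigma$, of block $j$ say, as follows.

- If $\sigma$ is dirty, append $L_j$ bits, each time choosing the child with the smaller value of $f$. Ties are broken in favour of 0.
- If $\sigma$ is clean, append $0^Nb$ with $b\in\mathcal B$ arbitrary. Then append the string $v$ constructed in Lemma 6 for $x=\sigma0^Nb$ and $k=k_j$.

In the first case $f$ does not increase. In the second, $f\le1$ throughout the block because $\sigma$ is clean, so Lemma 6 is applicable. By induction $f\le1$ on all prefixes of every $\alpha\in\mathcal P$. Hence all members of $\mathcal P$ are $\lambda$-random.

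**Lemma 8.** *Let $\alpha\in\mathcal P$. For all large $n$, at least $n/h(n)$ of the blocks of $\alpha$ completed by time $n$ have a clean start. Consequently $\mathcal P$ is uncountable.*

*Proof.* When a start $\sigma$ of block $j$ is found to be dirty, we can compute a string $z_\sigma$ of length $L_j$ such that $f$ exceeds 1 on some prefix of $\sigma z_\sigma$. Let $\beta_\sigma$ be the martingale on strings of length at most $L_j$ with terminal values $[\![y\ne z_\sigma]\!]/(1-2^{-L_j})$. Its initial value is 1.

Define $e(\epsilon)=1$ and, for each start $\sigma$ of block $j$ and $1\le\ell(y)\le L_j$,
$$e(\sigma y):=\begin{cases}\frac12e(\sigma)\,(1+\beta_\sigma(y))&\text{if $\sigma$ is dirty,}\\[2pt] \frac12e(\sigma)&\text{if $\sigma$ is clean.}\end{cases}$$
This is a supermartingale. It is lower semicomputable because discovering that a start is dirty can only increase its values.

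Along $\alpha$, a block with a clean start halves $e$. If $\sigma\sqsubseteq\alpha$ is dirty, then $\sigma z_\sigma\not\sqsubseteq\alpha$, so that block multiplies $e$ by at least $1+2^{-L_j-1}$. Let $u_m$ count the clean starts among the first $m$ blocks. By Lemma 1(i), $e$ is bounded along $\alpha$. Since $\log(1+a)\ge a$ for $a\in[0,1]$, there is a constant $C\ge0$ with
$$(m-u_m)2^{-L_m-1}-u_m\le C.$$
It follows that $u_m\ge m2^{-L_m-2}-C$.

Suppose $m\ge1$ and $n_m\le n<n_{m+1}$. Then $m+1\le n\le2mL_{m+1}$. The choice of $k_j$ gives $L_j=o(\log h(j))$, so $16L_j2^{L_j}\le h(j)$ for large $j$. Thus for large $n$
$$u_m\ge\frac n{8L_{m+1}2^{L_{m+1}}}-C\ge\frac{2n}{h(m+1)}-C\ge\frac{2n}{h(n)}-C\ge\frac n{h(n)}.$$
In particular, every run of Definition 7 makes infinitely many free choices of a bit. Hence $\mathcal P$ is uncountable. □

**Lemma 9.** *Let $\alpha\in\mathcal P$. In every block of $\alpha$ with a clean start, $M_{\rm norm}$ makes a $\frac1{2N}$-error.*

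*Proof.* Let $\sigma$ be the start and put $x^i=\sigma0^i$. By construction $p_N=1$ on all prefixes of $\alpha$, while $p_N(x^i1)=0$ for $0\le i<N$. Thus
$$\nabla p_N(x^i)=\tfrac12\qquad(0\le i<N).\tag{9}$$
Summing Eq. 1 and using Eqs. 8 and 9 gives
$$\frac12\sum_{i=0}^{N-1}\big(f(x^i0)-f(x^i1)\big)=f(x^N)-f(\sigma)+\sum_{i=0}^{N-1}\nabla f(x^i)\ge-1+2=1.$$
So $f(x^i0)-f(x^i1)\ge2/N$ for some $i<N$. Since $f(x^i0)+f(x^i1)\le2$, Eq. 2 yields $M_{\rm norm}(0|x^i)\ge\frac12+\frac1{2N}$. □

**The reserve.** It remains to make the members of $\mathcal P$ admissible. The heads have constant length, so a constant reserve suffices to level $f$ across an entire head.

**Lemma 10.** *There exist a lower semicomputable supermartingale $g$ and a computable sequence of positive rationals $\delta_n\to0$ for which every $\alpha\in\mathcal P$ is admissible.*

*Proof.* Put $R=2^{N+1}$ and $\hat f=\min\{f,1\}$. The function $\hat f$ is a lower semicomputable supermartingale. For a start $\sigma$ of block $j$ and $1\le\ell(y)\le L_j$ define
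$$G_\sigma(y):=\begin{cases}R+R2^{-i}\displaystyle\sum_{z\in\mathcal B^i}\hat f(\sigma z)-\hat f(\sigma y)&\text{if }i=\ell(y)\le N+1,\\[8pt] R\,\big(1+Z_{k_j}(v)/k_j\big)&\text{if }y=uv,\ \ell(u)=N+1,\ v\ne\epsilon.\end{cases}$$
In the first line, the total coefficient of $\hat f(\sigma y)$ is $R2^{-i}-1\ge0$. Hence $G_\sigma$ is lower semicomputable, uniformly in $\sigma$. Its values lie in $[R,2R]$ on the head and in $[0,2R]$ on the tail.

Call a start *funded* if each of its completed blocks, say block $j$, has a dirty start or has a tail $v$ with $Z_{k_j}(v)=k_j$. The set of funded starts is r.e. and contains $\epsilon$. Define $g(\epsilon)=2R$ and
$$g(\sigma y):=[\![\sigma\text{ is funded}]\!]\cdot\max\big\{G_\sigma(y),\ 2R\,[\![\sigma\text{ is dirty}]\!]\big\}.$$
Then $g$ is lower semicomputable, $0\le g\le2R$, and $g=2R$ at every funded start.

We check that $\nabla g\ge0$. At a funded start this follows from $g\le2R$. After an unfunded start $g$ vanishes, and in a block with a funded dirty start it is constant. There remain the strings $\sigma y$ with $\sigma$ funded and clean and $1\le i=\ell(y)<L_j$.

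*Case 1 ($i\le N$).* We have
$$\nabla g(\sigma y)=R2^{-i}\sum_{z\in\mathcal B^i}\nabla\hat f(\sigma z)-\nabla\hat f(\sigma y)\ge0.$$

*Case 2 ($i=N+1$).* Here $g(\sigma y)\ge R$, and the two children have average $R$.

*Case 3 ($i>N+1$).* The defect is zero because $1+Z_{k_j}/k_j$ is a martingale.

So $g$ is a supermartingale. For $n$ in block $j$ put $\delta_n=(8+2R)/k_j$, which tends to zero.

Let $\alpha\in\mathcal P$. We already know that $f\le1$ along $\alpha$, and all starts of $\alpha$ are funded by Definition 7. We verify the second inequality of Eq. 4 in each part of $\alpha$.

- In a block with a dirty start, $g$ is constant and $\alpha$ chooses a child minimising $f$.
- In a head with a clean start, $\hat f=f$, so $(f+g)(\sigma y)$ depends only on $\sigma$ and $\ell(y)$. Siblings have equal values.
- In a tail with a clean start, the values of $g$ at siblings differ by at most $2R/k_j$. By Lemma 6, the value of $f$ at the chosen child exceeds that at its sibling by less than $8/k_j$.

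Hence $\alpha$ is admissible. □

*Proof of Theorem 4.* Take $g$ and $\delta_n$ from Lemma 10, and then $q$ and $\mathcal A$ from Lemma 5. Let $M'=M[q]$ and $\varepsilon=1/(2N)$. We have seen that $\mathcal P$ is an uncountable set of $\lambda$-random sequences.

If $\omega\notin\mathcal A$, then by Lemma 5(ii) the two normalised predictors eventually coincide on $\omega$. If $\omega\in\mathcal A$, then $f\le1$ along $\omega$, so $\omega$ is $\lambda$-random. In this case Eq. 2, applied to $M'$, and Lemma 5(i) give
$$\Big|M'_{\rm norm}(b|\omega_{<n})-\frac12\Big|\le\frac{\delta_n}{2\inf_xf(x)}\to0.$$
This proves (i). It also proves (ii), since $\mathcal P\subseteq\mathcal A$. Part (iii) follows from Lemmas 8 and 9.

For (iv), let $M''$ be any universal mixture, let $f''=M''/\lambda$, and let $\alpha\in\mathcal P$. By Lemma 1(i) and Eq. 9, $\nabla f''$ is bounded away from zero on the infinitely many clean starts of $\alpha$. Since $f''$ is bounded along $\alpha$, Eq. 3 shows that $M''(0|\alpha_{<n})+M''(1|\alpha_{<n})\not\to1$. □

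On finitely many members of $\mathcal P$, success and failure can be prescribed freely. In particular, two normalised mixtures can converge on incomparable sets of random sequences.

**Corollary 11.** *Let $\alpha^1,\dots,\alpha^r\in\mathcal P$ be distinct and let $I\subseteq\{1,\dots,r\}$. There is a universal mixture whose normalisation converges to $\lambda$ on $\alpha^i$ if and only if $i\in I$.*

*Proof.* Choose $n$ so that the strings $\alpha^i_{1:n}$ are distinct. Let $q_I(x)=q(x)$ if $x$ is comparable with $\alpha^i_{1:n}$ for some $i\in I$, and $q_I(x)=0$ otherwise. This restricts $q$ to a decidable set closed under prefixes, so $q_I$ is a lower semicomputable supermartingale. On $\alpha^i$, the normalisation of $M[q_I]$ eventually agrees with $M'_{\rm norm}$ if $i\in I$ and with $M_{\rm norm}$ otherwise. □

## 5. Convergence to Other Measures

The mixture $M'$ was designed for $\lambda$. To see that it loses nothing elsewhere, we show that on a $\lambda$-random sequence a normalised mixture cannot settle on an incorrect computable forecast. The argument resembles the proof that effectively closed sets have upper density one at their random members (see [11, Proposition 2.7], which credits [2]).

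**Lemma 12.** *Let $M$ be a universal mixture, $\mu$ a computable measure and $\omega$ a $\lambda$-random sequence. If $M_{\rm norm}$ converges to $\mu$ on $\omega$, then $\mu(b|\omega_{<n})\to\frac12$ for both $b$.*

*Proof.* Suppose not. Then there are a bit $b$ and a rational $\gamma>0$ with $\mu(b|\omega_{<n})<\frac12-4\gamma$ infinitely often. Let $\theta$ be a partial computable rational-valued function that is defined whenever $\mu(x)>0$ and then satisfies $|\theta(x)-\mu(b|x)|<\gamma$. Put $a=\limsup_nf(\omega_{1:n})$, which is positive and finite, and choose rationals $c,c'$ with
$$(1-2\gamma)a<c<c'<a.$$

Call $x$ *selected* if $\ell(x)\ge n^*$ and $\theta(x)<\frac12-3\gamma$. Infinitely many prefixes of $\omega$ are selected. If the constant $n^*$ is large enough, each selected prefix $x$ satisfies $M_{\rm norm}(b|x)<\frac12-\gamma$ and
$$f(xb)=M_{\rm norm}(b|x)\big(f(x0)+f(x1)\big)\le(1-2\gamma)f(x)\le c.$$

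Let $U_x$ be the set of sequences that extend $x\bar b$, or that have a prefix $y\sqsupseteq xb$ with $f(y)>c'$. These are uniformly r.e. open sets. If $x$ is a selected prefix of $\omega$, then $\omega\in U_x$ because $c'<a$. The maximal inequality for supermartingales also gives
$$\lambda(U_x)\le\rho\,\lambda(x),\qquad\text{where }\rho:=\frac12+\frac c{2c'}<1.$$
Enforce this bound for every $x$ by omitting from the enumeration of $U_x$ any cylinder that would violate it. This leaves $U_x$ unchanged for the selected prefixes of $\omega$.

Let $V_0=\mathcal B^\infty$. Given $V_i$, represent it by an r.e. prefix-free set of strings $y$. For each such $y$, enumerate the selected $x\sqsupseteq y$ such that every $x'$ with $y\sqsubseteq x'\sqsubseteq x$ and $x'\ne x$ has $\theta(x')$ defined and is not selected. These $x$ form a prefix-free set. Let $V_{i+1}$ be the union of the corresponding $U_x$.

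The sets $V_i$ are uniformly r.e. and open, and $\lambda(V_i)\le\rho^i$. Since $\theta$ is defined on all prefixes of $\omega$, induction gives $\omega\in V_i$ for all $i$. This contradicts the randomness of $\omega$. □

**Theorem 13.** *For every universal mixture $M$ there is a universal mixture $M'$ such that:*

(i) *for all computable measures $\mu$ and all $\omega\in\mathcal B^\infty$, if $M_{\rm norm}$ converges to $\mu$ on $\omega$, then so does $M'_{\rm norm}$;*

(ii) *on uncountably many $\lambda$-random sequences, $M'_{\rm norm}$ converges to $\lambda$ and $M_{\rm norm}$ does not.*

*Proof.* Apply Theorem 4 with $h(n)=\lceil\sqrt n\rceil$. Part (ii) is immediate. For (i), suppose $M_{\rm norm}$ converges to $\mu$ on $\omega$. If the two predictors eventually coincide on $\omega$, we are done. Otherwise $\omega$ is $\lambda$-random and $M'_{\rm norm}(b|\omega_{<n})\to\frac12$. By Lemma 12 also $\mu(b|\omega_{<n})\to\frac12$, as required. □

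## 6. Machine-Independent Behaviour

We now show that $n/h(n)$ in Theorem 4 cannot be replaced by a positive multiple of $n$, even for infinitely many $n$. The proof uses the geometric mean of two semimeasures, following the Hellinger distance arguments of [14, 3]. It extends the transfer of errors from $M$ to $M_{\rm norm}$ in [4, §5] to arbitrary pairs of mixtures.

**Theorem 14.** *Let $\omega$ be $\lambda$-random. If some universal mixture, normalised or not, converges in density on $\omega$, then every universal mixture and every normalised universal mixture does.*

*Proof.* Let $M,M'$ be any two universal mixtures, with supermartingales $f,f'$. All constants below are independent of time.

On prefixes $x$ of $\omega$, the sum $M(0|x)+M(1|x)\ge\inf_yf(y)/f(x)$ is bounded away from zero. Hence
$$\big|M_{\rm norm}(0|x)-\tfrac12\big|\le C_1\sum_{b\in\mathcal B}\big|M(b|x)-\tfrac12\big|.$$
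So convergence in density passes from any mixture to its own normalisation. It remains to show that it passes from $M'_{\rm norm}$ to $M$.

By concavity, $\sqrt f$ is a lower semicomputable supermartingale. Fix $x$ and put $u_b=2M(b|x)=f(xb)/f(x)$. Then
$$\sum_b\big(M(b|x)-\tfrac12\big)^2\overset{(a)}\le\frac94\sum_b\big(1-\sqrt{u_b}\big)^2\overset{(b)}\le9\Big(1-\frac{\sqrt{u_0}+\sqrt{u_1}}2\Big)=\frac{9\,(\nabla\sqrt f)(x)}{\sqrt{f(x)}}\overset{(c)}\le C_2\nabla f'(x).$$
Here (a) uses $1+\sqrt{u_b}\le3$, (b) uses $u_0+u_1\le2$, and (c) uses $\inf f>0$ together with Lemma 1(i) for $M'$.

Now sum Eq. 1 for $f'$ along $\omega$. By Eq. 2 and the boundedness of $f'$ along $\omega$,
$$\sum_{t=1}^n\nabla f'(\omega_{<t})\le1+\frac12\sum_{t=1}^n\big|f'(\omega_{<t}0)-f'(\omega_{<t}1)\big|\le1+C_3\sum_{t=1}^n\big|M'_{\rm norm}(0|\omega_{<t})-\tfrac12\big|.$$
If $M'_{\rm norm}$ converges in density, the right side is $o(n)$. Combining the last two displays shows that $M$ converges in density. □

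Together with Theorem 3, this provides one counterexample for all mixtures at once.

**Corollary 15.** *There is a $\lambda$-random sequence on which no normalised universal mixture converges to $\lambda$, even in density.*

Finally, whenever normalisation repairs a failure to converge to $\lambda$, the repair depends on the mixture. This holds for all sequences, random or not.

**Proposition 16.** *Let $\omega\in\mathcal B^\infty$. All normalised universal mixtures converge to $\lambda$ on $\omega$ if and only if all unnormalised universal mixtures do.*

*Proof.* If $M$ converges to $\lambda$, then so does $M_{\rm norm}$. Conversely, suppose all normalised mixtures converge to $\lambda$ on $\omega$, and fix $M$. For $b\in\mathcal B$ define
$$g^b(x):=\begin{cases}\frac12\big(f(x0)+f(x1)\big)&\text{if $x$ ends in $b$,}\\ f(x)&\text{otherwise.}\end{cases}$$
This function is lower semicomputable. It satisfies $\frac12(f(x0)+f(x1))\le g^b(x)\le f(x)$ for all $x$, so it is a supermartingale.

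Write $x=\omega_{<n}$ and $S_n=f(x0)+f(x1)$. By Eq. 2, convergence of the normalisations of $M$ and $M[g^b]$ gives
$$f(xb)-f(x\bar b)=o(S_n),\qquad 2f(xb)-\nabla f(xb)-2f(x\bar b)=o(S_n).$$
Hence $f(xb)/S_n\to\frac12$ and $\nabla f(xb)=o(S_n)$ for both $b$. Therefore $\nabla f(\omega_{1:n})/f(\omega_{1:n})\to0$. By Eq. 3 the normalising factor tends to 1, so $M$ converges to $\lambda$ on $\omega$. □

## 7. Summary

The $\lambda$-random sequences fall into three non-empty classes.

1. On the first, every normalised universal mixture converges to $\lambda$. This class has measure one, and normalisation is unnecessary on it (Theorem 2 and Proposition 16).
2. On the second, some normalised mixtures converge and others do not (Theorem 4). The errors of every mixture have density zero there (Theorem 14), but their frequency can decay as slowly as any computable function.
3. On the third, no normalised mixture converges (Corollary 15).

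Because of the second class, convergence on individual sequences does distinguish between universal machines. It cannot select a best one, since every choice can be strictly improved without losing convergence on any sequence for any computable measure (Theorem 13).

**Open Problems.**

1. Is there a worst choice, that is, a universal mixture whose normalisation converges on no sequence of the second class?
2. By [10] the second class contains no 2-random sequence. Does it contain a weakly 2-random one?
3. Given two universal mixtures, is there a third whose normalisation converges to $\lambda$ wherever either of theirs does?

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $\lambda$ | Lebesgue measure |
| $M$, $M_{\rm norm}$ | universal mixture and its normalisation |
| $f$ | the supermartingale $M/\lambda$ |
| $\nabla g$ | defect of the supermartingale $g$ |
| $M[g]$ | universal mixture proportional to $(f+g)\lambda$ |
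| $\delta_n$ | tolerance at time $n$ |
| $q$, $\mathcal A$ | balancing supermartingale and the set on which it balances $f$ |
| $Z_k$ | walk stopped at $\pm k$ |
| $L_j$, $n_j$ | length and final time of block $j$ |
| $p_N$ | supermartingale forcing errors after clean starts |
| $R$ | size of the reserve, $2^{N+1}$ |
| $\mathcal P$ | the random sequences of Definition 7 |
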